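\documentclass{appolb}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\qedd}{\hfill$\Box$\medskip}

\begin{document}

\title{Functional Renormalization beyond the Larkin Length for Weakly
Disordered Interfaces with Critical, Long-Tailed Elasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Kac-Rice formula gives the stationary points of an elastic manifold in a
random medium the Gaussian statistics of ``dimensional reduction''. For the
ground state, Fisher's functional renormalization group predicts a different
answer, governed by a correlator which acquires a cusp at the Larkin length.
We prove this prediction on both sides of that length for a one-component
manifold at its upper critical dimension, in a smooth stationary Gaussian
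potential, in the limit of weak disorder and exponentially large scales. The
elastic couplings must have a tail of order at least $|x|^{-3d/2}$, up to
logarithms. This admits the critical long-range models in $d=1,2,3$, and
ordinary $k^2$ elasticity in $d=4$ with a tail of arbitrarily small amplitude,
but not purely nearest-neighbour coupling. The flow equation has a unique
continuation through its singularity in a natural class, the force correlator
converges to it, and the mean square displacement falls below the
dimensionally reduced value exactly at the Larkin scale. For nonnegative
potential correlators with Gaussian decay, the limiting displacement grows in
logarithmic scale with an exponent strictly above the Flory value $1/5$ and at
most $2/9$.
\end{abstract}

A random energy landscape usually has many stationary points, while its
equilibrium at zero temperature is decided by only one of them. For an elastic
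manifold in a Gaussian environment, Fyodorov \cite{F} used the Kac-Rice formula
to reduce the mean number of stationary points to the mean modulus of the
determinant of a random Schr\"odinger operator. That average has since been
evaluated for a line \cite{FLRT} and for manifolds with many components
\cite{FL,BBM}. One motivation in \cite{F} was that dropping the modulus leads
to ``dimensional reduction'', which is known to be wrong. Restoring the modulus
does not by itself supply the right answer. The determinant averages to a
constant factor, so the normalised mean density of stationary points is, with
or without the modulus, the Gaussian law of Larkin's linear model
\cite{Larkin,FLRT}. The question is how the lowest stationary point differs
from the rest.

Fisher \cite{Fisher} proposed an answer. At the upper critical dimension, the
correlator $\Delta_t(w)$ of the pinning force should evolve with the
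logarithmic scale $t$ by the functional renormalization group equation
\begin{equation}\label{frg}
\partial_t\Delta_t(w)=-\frac12\,\partial_w^2\left[\Delta_t(0)-\Delta_t(w)\right]^2 .
\end{equation}
While $\Delta_t$ is smooth, $\Delta_t(0)$ is constant, and this is dimensional
reduction. At a finite scale, the Larkin length, the solution develops a cusp
and $\Delta_t(0)$ starts to decrease. The cusp has been interpreted through
jumps between competing minima \cite{BBMez} and observed numerically
\cite{MLW}, and (\ref{frg}) underlies much of the theory of pinning
\cite{Wiese}. Its derivation, however, is perturbative, and is least secure
once the cusp is present. Published rigorous work at the critical dimension
gives bounds on the displacement. For example, for a short-range environment
in $d=4$ it lies between $(\log\log L)^{1/5}$ and $\log L$ \cite{DEHP}; see
\cite{DEP} for correlated environments. In this paper we derive (\ref{frg})
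from a lattice model, through and beyond the singularity.

Let $\Lambda=({\mathbb Z}/L{\mathbb Z})^d$ with $1\le d\le4$, and put
$\gamma=d/2$. A configuration $u\in{\mathbb R}^\Lambda$, held in a parabolic
well with centre $w\in{\mathbb R}^\Lambda$, has energy
\begin{equation}\label{H}
{\cal H}_w(u)=\frac12(u-w)\cdot A(u-w)+\sum_xV_x(u_x),\qquad A=\mu+{\cal J},
\end{equation}
where $({\cal J}u)_x=\sum_{y\in{\mathbb Z}^d}J(y)(u_x-u_{x+y})$. A real number
$w$ also stands for the constant configuration. The $V_x$ are independent
centred Gaussian processes with
\[
\av{V_x(v)V_x(v')}=\eps R(v-v'),\qquad R(v)=\int e^{ipv}\pi(dp),
\]
where $R$ is infinitely differentiable and not constant. We write $Y=-R'$ and
$\Delta_0=-R''$. The couplings $J$ are even and summable, and for some
$\kappa,c>0$ and $\alpha\ge0$ they satisfy
\begin{gather}
\sum_xJ(x)(1-\cos k\cdot x)=(\kappa+o(1))|k|^{\gamma}\quad(k\to0),\label{J1}\\
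J(x)\ge c\,|x|^{-d-\gamma}\log^{-\alpha}(2+|x|)\quad(x\ne0).\label{J2}
\end{gather}
Condition (\ref{J1}) says that $d$ is the upper critical dimension. For $d\le3$
one may take $J=|x|^{-3d/2}$, which for $d=2$ is the $|k|$ elasticity of the
surface of an elastic half-space. For $d=4$ one may take the nearest-neighbour
coupling of \cite{F} plus any positive multiple of $|x|^{-6}\log^{-2}(2+|x|)$.
The proof needs (\ref{J2}), so the model with no tail at all is not covered.

Lengths are measured on the scale
\[
\ell_t=e^{t/(c_d\eps)},\qquad c_d=\frac{|S^{d-1}|}{(2\pi)^d\kappa^2}.
\]
We fix $\tau>0$, set $\mu=\ell_\tau^{-\gamma}$, and let $\eps\to0$ with any
$L\ge\ell_\tau$. Under the normalised Kac-Rice density for $w=0$, the vector
$Au$ is white noise of variance $\eps\Delta_0(0)$, so the mean of $u_x^2$ tends
to $\tau\Delta_0(0)$. Let $u[w]$ be the ground state and $\bar u[w]$ its centre
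of mass. The renormalized correlator, as defined in \cite{LD,MLW}, is
\[
\Delta^{(\eps)}(w)=\eps^{-1}\mu^2|\Lambda|\av{\bar u[0]\,(\bar u[w]-w)},\qquad w\in{\mathbb R}.
\]

We call a solution of (\ref{frg}) {\it admissible} if each $\Delta_t$ is even
and positive definite, if $|\Delta_t|,|\Delta_t'|\le C$ and $\Delta_t''\le C$
as distributions, and if $G_t(w)=\int_0^w(w-x)\Delta_t(x)\,dx$ satisfies
\begin{equation}\label{weak}
G_t(w)=R(0)-R(w)-\frac12\int_0^t[\Delta_\theta(0)-\Delta_\theta(w)]^2\,d\theta .
\end{equation}

\begin{theorem}\label{T1}
There is exactly one admissible solution. Its slope $\sigma_t=-\Delta_t'(0+)$
vanishes for $t<\tau_c=1/(3R''''(0))$ and is positive for every $t>\tau_c$.
Moreover $\Delta_t(0)=\Delta_0(0)-\int_0^t\sigma_\theta^2\,d\theta$.
\end{theorem}

\begin{theorem}\label{T2}
Assume (\ref{J1}) and (\ref{J2}). For every $\tau>0$, as $\eps\to0$,
\[
\Delta^{(\eps)}\to\Delta_\tau\ \mbox{ in }L^1_{\rm loc}({\mathbb R}),\qquad
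\av{u_x[0]^2}\to W(\tau):=\int_0^\tau\Delta_t(0)\,dt .
\]
In particular $W(\tau)$ equals the Kac-Rice value $\tau\Delta_0(0)$ for
$\tau\le\tau_c$, and is strictly smaller for $\tau>\tau_c$.
\end{theorem}

\begin{theorem}\label{T3}
If in addition $0\le R(v)\le Ce^{-cv^2}$, then there are $c',C'>0$ such that
$c'\tau^{2/5+c'}\le W(\tau)\le C'\tau^{4/9}$ for $\tau\ge1$.
\end{theorem}

The proof uses no perturbation series. An exact identity expresses the
correlator through the distance between two ground states at one site, and that
distance diffuses as the scale of observation changes. A similar structure was
found by Dunlap and Gu \cite{DG} for a stochastic heat equation below its
critical point. The main difficulty is to exclude a part of the force which
decorrelates over vanishingly small distances $w$, since such a part would add
a viscous term to (\ref{frg}). We exclude it by a counting argument in the
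Wiener chaos expansion of the energy. Below, constants and $\lesssim$ may
depend on $J,R,\tau$, and $\int_k$ means $|\Lambda|^{-1}\sum_k$.

\medskip

We begin with facts which hold for any positive definite $A$, and also when
some of the $V_x$ are switched off. Minimizers of (\ref{H}) exist and are
bounded by a random variable with all moments. If $E[w]=\min{\cal H}_w$, then
$E[w]-\frac12w\cdot Aw$ is concave, so the minimizer is unique for almost every
$w$. Changing $w$ amounts to translating each $V_x$, which preserves its law
(the statistical tilt symmetry). Hence $u[w]$ is almost surely unique for each
fixed $w$, and both $E[w]$ and the force
\[
F[w]=\nabla E[w]=A(w-u[w])=\big(V_x'(u_x[w])\big)_x
\]
are stationary in $w\in{\mathbb R}^\Lambda$. In particular $\av{F}=0$ and
$\av{u[w]}=w$.

As in the study of chaos in \cite{chaos}, we use a second, jointly Gaussian copy
$\tilde V$ of the potential, with
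$\langle V_x(v)\tilde V_y(v')\rangle=s\eps\delta_{xy}R(v-v')$ and $0<s\le1$.
A tilde marks quantities computed from $\tilde V$.

\begin{lemma}\label{L1}
For all $g,w\in{\mathbb R}^\Lambda$, and every site $z$ carrying a potential,
\begin{gather}
\av{e^{g\cdot F[w]}}\le e^{\eps\Delta_0(0)\|g\|_2^2/2},\label{dom}\\
\langle F_z[0]\,\tilde E[w]\rangle=s\eps\av{Y(\tilde u_z[w]-u_z[0])}.\label{ibp}
\end{gather}
\end{lemma}

Thus the Kac-Rice Gaussian law dominates the ground state at any strength of
disorder.

\smallskip\noindent{\it Proof.}
Minimize over a finite set $S$ of configurations, breaking ties by a fixed
order, and let $\Omega_u$ be the event that $u\in S$ wins. Put
$h^u_x(v)=\eps g_xR'(u_x-v)$. By the Cameron-Martin formula,
\[
\av{e^{\sum_xg_xV_x'(u_x)}1_{\Omega_u}}
=e^{\eps\Delta_0(0)\|g\|_2^2/2}\,{\rm Prob}(V+h^u\in\Omega_u).
\]
The event on the right implies
${\cal H}_w(u)-{\cal H}_w(u')\le\eps\sum_xg_xR'(u_x-u'_x)$ for every $u'\in S$,
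strictly if $u'$ has priority over $u$. Both sides are antisymmetric in $u,u'$,
so these events are disjoint and their probabilities sum to at most one. Let
$S$ increase to a dense set. Fatou's lemma gives (\ref{dom}).

For (\ref{ibp}), let $p(u)$ be the Gibbs weights of ${\cal H}_0$ on $S$ at a
positive temperature. Integrate by parts in
$\sum_u\langle V_z'(u_z)p(u)\tilde E[w]\rangle$. Differentiating $p$ produces a
multiple of $\sum_{u,u'}p(u)p(u')R'(u_z-u_z')$, which is zero. Differentiating
$\tilde E[w]$ produces $s\eps\sum_up(u)R'(u_z-\tilde u_z[w])$. Now send the
temperature to zero and enlarge $S$, using dominated convergence. \qedd

When $A$ has nonpositive off-diagonal entries there is a static version of the
no-passing rule \cite{Mid}. Call $g$ the external force in the energy
$\frac12v\cdot Av-g\cdot v+\sum_x V_x(v_x)$, so that $g=Aw$ in (\ref{H}).

\begin{lemma}\label{L2}
Let $A_{xy}\le0$ for $x\neq y$. Let $u,u'$ minimize two such energies with the
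same $A$, at least one of them uniquely. Suppose that on a set $U$ the potentials
agree and $g\le g'$, and that $u\le u'$ outside $U$. Then $u\le u'$ everywhere.
Consequently
\begin{equation}\label{resp}
\av{|u_x[w]-u_x[w']|}\le\big(A^{-1}|A(w-w')|\big)_x .
\end{equation}
\end{lemma}

\noindent{\it Proof.}
Replacing $(u,u')$ by the pointwise minimum and maximum does not increase the
sum of the two energies. These are therefore minimizers too, and uniqueness
gives $u\le u'$. Taking $U=\Lambda$, both $u[w]$ and $u[w']$ lie between the
ground states with forces $\min(Aw,Aw')$ and $\max(Aw,Aw')$. The means of these
two differ by the right side of (\ref{resp}). \qedd

Next we expand $E[0]$ in Wiener chaos, identifying $V_x(v)$ with
$\sqrt\eps\,\delta_x\otimes e^{ipv}\in\ell^2(\Lambda)\otimes L^2(\pi)$; see
\cite{Nualart} for the calculus. The kernel $e_n$ of order $n\ge1$ is a function
of a list of ``particles'' $\omega=((x_1,p_1),\dots,(x_n,p_n))$. Define a measure
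on such lists by $d\nu=\eps^{-1}n!\,|e_n|^2\prod_i\pi(dp_i)$. It is invariant
under lattice translations, and is a Gaussian analogue of the spectral sample
of percolation theory \cite{GPS}. Write
\[
\omega(g)=\sum_ip_ig(x_i),\qquad|\omega|(Q)=\sum_{x_i\in Q}|p_i| .
\]
Moving the centre to $w$ multiplies $e_n$ by $e^{i\omega(w)}$. The Malliavin
derivative of $E[0]$ at $(x,p)$ is $\sqrt\eps\,e^{ipu_x}$, which has constant
modulus. Therefore, for every $x$ and every $\varphi\ge0$,
\begin{gather}
{\rm Cov}(E[w'],\tilde E[w])=\eps\int s^n\cos\omega(w-w')\,d\nu,\label{spec}\\
\int\sum_{i:\,x_i=x}\varphi(p_i)\,d\nu=\int\varphi\,d\pi.\label{int}
\end{gather}
By (\ref{dom}) the difference quotients of $E$ converge in $L^2$, so
covariances of forces follow by differentiating (\ref{spec}).

\medskip

To vary the scale, let $b_\ell=\exp(\ell^2\nabla^2)$ be the lattice heat
semigroup. Its kernel on ${\mathbb Z}^d$ is $\lesssim\ell^{-d}e^{-|x|/\ell}$. Put
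\[
A_t=A+\beta_tb_{\ell_t},\qquad
\beta_t=\eps^{\alpha+1}\ell_t^{-\gamma}\ \ (0<t<\tau),\qquad\beta_\tau=0 .
\]
The added term confines the modes longer than about $\ell_t$ and hardly acts on
much shorter ones. The matrices $A_t$ decrease with $t$. By (\ref{J2}), their
off-diagonal entries are nonpositive for small $\eps$. This is the purpose of
the tail.

Fix a smooth radial function $0\le f\le1$ on ${\mathbb R}^d$, equal to one for
$|x|\le1/2$ and to zero for $|x|\ge1$, and let $f_\ell(x)=f(x/\ell)$. Averaging
(\ref{J1}) over $|k|\le1/\ell$ and summing over dyadic scales gives
\begin{equation}\label{Jmom}
\sum_yJ(y)\min\{(|y|/\ell)^2,(|y|/\ell)^{1/4}\}\lesssim\ell^{-\gamma}.
\end{equation}
Also $|k|^\gamma+\mu\lesssim\hat A_t(k)\lesssim|k|^\gamma+\ell_t^{-\gamma}$.
Since $d=2\gamma$, for $1\le\ell\le\ell_t$ we obtain
\begin{equation}\label{lin}
\begin{gathered}
\|A_tf_\ell\|_\infty\lesssim\ell^{-\gamma},\qquad
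\|A_tf_\ell\|_1\lesssim\ell^{\gamma},\\
\|b_\ell A_t^{-1}\|_{1\to\infty}\lesssim\ell^{-\gamma},\qquad
\big\|A_t^{-1}|A_tf_\ell|\big\|_\infty\lesssim1 .
\end{gathered}
\end{equation}
For the last bound write $A_t^{-1}=\int_0^\infty e^{-\theta A_t}d\theta$. Use the
first bound for $\theta<\ell^\gamma$. For the rest use the second, together with
$\int_ke^{-\ell^\gamma\hat A_t}/\hat A_t\lesssim\ell^{-\gamma}$.

The next lemma is the central estimate. It says that at most scales $\ell$, the
force on a region of size $\ell$ varies continuously as that region is moved.

\begin{lemma}\label{L3}
Let $0<t<t'\le\tau$, let $\nu$ correspond to $A_{t'}$, and put
\[
T_\ell(P)=\ell^{-d}\int\omega(f_\ell)^2\,1_{|\omega(f_\ell)|\ge P}\,d\nu .
\]
For small $\eps$ and all $P\ge1$,
\[
\eps\int_1^{\ell_t}T_\ell(P)\,\frac{d\ell}{\ell}\lesssim P^{-1/4}+\eps^{1/9}.
\]
\end{lemma}

\noindent{\it Proof.}
In this proof $A$ means $A_{t'}$. By (\ref{dom}) we always have
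$T_\ell\lesssim1$. For $a>0$ let $Z=g\cdot(F[af_\ell]-F[0])$. Then
$\av{|Z|}\lesssim a\|Ag\|_1$ by (\ref{resp}) and (\ref{lin}), and
$\av{Z^4}\lesssim(\eps\|g\|_2^2)^2$ by (\ref{dom}). H\"older's inequality gives
\begin{equation}\label{holder}
\av{Z^2}=2\eps\int\omega(g)^2[1-\cos a\omega(f_\ell)]\,d\nu
\lesssim\big(a\,\eps\,\|Ag\|_1\|g\|_2^2\big)^{2/3}.
\end{equation}
Take $g=f_\ell$ and average over $0<a<2/P$. This yields
$T_\ell(P)\lesssim(\eps P^2)^{-1/3}$, so $T_\ell(\eps^{-2/3})\lesssim\eps^{1/9}$.
By dyadic summation it remains to show, for $1\le P\le\eps^{-2/3}$, that the
lists with $P\le|\omega(f_\ell)|<2P$ contribute $O(P^{-1/4})$.

Let $K=\lceil\eps^{-1}P^{-5/4}\rceil$. Then $K\ge\eps^{-1/6}$, so
$P^32^{-K}\to0$. Let $Q$ be a cube centred at the origin, of side
$2^j\in[16\ell,32\ell)$. The scales with $j<2K$ contribute $O(\eps K)$, which is
acceptable. At the other scales divide $Q$ into subcubes $Q'$ of side
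$2^{j-2K}$. Our lists have $|\omega|(Q)\ge P$, and each is of at least one of
three kinds.

{\it Heavy lists} have $|\omega|(Q)>P^3$. By (\ref{int}) their measure is
$\lesssim\ell^dP^{-3}$, so they contribute $O(P^{-1})$.

{\it Split lists} have $|\omega|(Q)\ge P$ and $|\omega|(Q\setminus Q')\ge P/4$
for every $Q'$. For them $\sum_{Q'}\min\{|\omega|(Q'),P/4\}\ge P/2$. The numbers
\[
\phi_j=2^{-jd}\int\min\{|\omega|(Q),P/4\}\,d\nu
\]
decrease with $j$ by translation invariance, and $\phi_0\lesssim1$ by
(\ref{int}). Moreover
\[
\frac P4\,2^{-jd}\,\nu({\rm split})\le\phi_{j-2K}-\phi_j .
\]
The sum over $j$ telescopes, so split lists contribute $O(\eps KP)=O(P^{-1/4})$.

{\it Concentrated lists} are the remaining ones. For them we need a test
function $g$, supported in $|x|\le2\ell$, with
\begin{equation}\label{g}
\|Ag\|_1\le2,\qquad\|\nabla g\|_2\lesssim2^K/\ell,\qquad\|g\|_2^2\gtrsim K .
\end{equation}
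Let $g_0\ge0$ be the Green function of $A$ with pole at the origin and zero
values outside the ball of radius $\ell$. Outside that ball $Ag_0\le0$, while
$\sum_x(Ag_0)_x\ge0$. Hence $\|Ag_0\|_1\le2$. Put $g=\varphi*g_0$, where
$\varphi$ is $f_{2^{-K}\ell}$ normalised to unit sum. The first two bounds in
(\ref{g}) follow, the second from $|\hat g|\le2|\hat\varphi|/\hat A$. For the
third let $h$ be the mean of $f_{2^{-i}\ell}$ over $1\le i<K$, so that
$h\cdot Ag=1$. In Fourier variables,
$|Af_{\ell'}\cdot Af_{\ell''}|\lesssim(\ell'/\ell'')^d$ for
$\ell'\le\ell''\le\ell$. Thus $\|Ah\|_2^2\lesssim1/K$, and the Cauchy-Schwarz
inequality completes (\ref{g}).

For a concentrated list, some $Q'$ has $|\omega|(Q\setminus Q')<P/4$. This $Q'$
must meet the support of $f_\ell$, and $|\sum_{x_i\in Q'}p_i|\ge3P/4-o(1)$.
Consider the function $y\mapsto\omega(g(\cdot-y))$ on $|y|\le3\ell$, which
involves only particles in $Q$. Moving the particles of $Q'$ to a single point of
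$Q'\cap{\rm supp}f_\ell$ changes its $\ell^2$ norm by $O(P^32^{-K})$. Deleting the
other particles changes it by at most $P\|g\|_2/4$. The norm is therefore at least
$P\|g\|_2/4$. Apply (\ref{holder}) with $a=1/P$ to each $g(\cdot-y)$ and sum over
$y$. We get
\[
\ell^{-d}P^2\,\nu({\rm concentrated})\lesssim(\eps P^2\|g\|_2^2)^{-1/3}
\lesssim P^{-1/4}.
\]
Since $\eps\log\ell_t\lesssim1$, the lemma follows. \qedd

We now relate different scales. Using ground states for the matrix $A_t$, define
for real $w$
\begin{equation}\label{Y}
Y^s_{t,\eps}(w)=s\av{Y(\tilde u_z[w]-u_z[0])}
=\frac1{|\Lambda|}\int s^n\omega(1)\sin\big(w\,\omega(1)\big)\,d\nu .
\end{equation}
The second equality follows from (\ref{ibp}) and (\ref{spec}). By (\ref{dom})
these functions have Lipschitz constant at most $\Delta_0(0)$. Also
$\Delta^{(\eps)}=\partial_wY^1_{\tau,\eps}$.

Let $0<t<t'\le\tau$, and let $u,\tilde u$ from now on be ground states for
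$A_{t'}$. Put $\eta=\eps^{2\alpha+6}$, $r_t=\ell_t/(\eps^2\eta)$ and
\[
\xi_{t,t'}=\big(b_{\ell_t}(\tilde u[w]-u[0])\big)_0-w .
\]
By (\ref{dom}), $\xi_{t,t'}$ is centred and sub-Gaussian with variance parameter
$O(t'-t)+o(1)$.

\begin{lemma}\label{L4}
Fix $s,t,t'$ and real $w,a$. Write $r=r_t$ and $X=\tilde u[w+af_r]-u[0]$. Let $Q$
be the cube of side $\eps r$ centred at $y$. Uniformly in $y$,
\begin{equation}\label{markov}
\frac s{|Q|}\sum_{z\in Q}\av{Y(X_z)}
=\av{Y^s_{t,\eps}\big(w+\xi_{t,t'}+af_r(y)\big)}+o(1).
\end{equation}
\end{lemma}

\noindent{\it Proof.}
Write $\ell=\ell_t$. Let $u$ be either of the two ground states, and $w_1$ its
centre. Adding the nonnegative term $\frac12(v-u)\cdot(A_t-A_{t'})(v-u)$ to the
energy of $v$ does not move the minimizer. So $u$ is also a ground state for
$A_t$, with the random external force
\[
g=A_{t'}w_1+\beta_tb_\ell u-\beta_{t'}b_{\ell_{t'}}u .
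\]
By (\ref{dom}) the components of $u-w_1$ are sub-Gaussian with bounded variance
parameter. The increments of $b_\ell(u-w_1)$ over a distance $\rho$ have variance
parameter $\lesssim\eps\log(1+\rho^2/\ell^2)$. By Dudley's entropy bound, the
oscillation of $b_\ell u$ on the doubled cube $2Q$ has mean
$O(\sqrt\eps\log(1/\eps))$. Further, $A_{t'}w_1=O(r^{-\gamma})=o(\beta_t)$. The
ratio $\beta_{t'}/\beta_t$ is at most $e^{-c/\eps}$, while
$\max_{2Q}|b_{\ell_{t'}}u|\le1/\eps$ with probability tending to one. Hence
\begin{equation}\label{flat}
\max_{x\in2Q}|g_x/\beta_t-(b_\ell u)_y|\to0\quad\mbox{in probability.}
\end{equation}

Fix $\delta>0$ and $h\in\delta{\mathbb Z}$ with $|h|\le1/\delta$. For $z\in Q$
let $U$ be the ball of radius $\ell/\eta$ about $z$, and put
\[
m(x)=\eps^{-1}\big[(1+\eta^2|x-z|^2/\ell^2)^{1/8}-1\big].
\]
Consider the two ground states for $A_t$ with centres $h\pm(3\delta+m)$ and with
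the potential switched off outside $U$. Their values $\zeta_z^\pm(h)$ at $z$ depend
only on the potential in $U$, and have means $h\pm3\delta$.

On $U$, (\ref{Jmom}) gives
$A_tm\ge{\cal J}m\ge-C\eps^{-1}(\ell/\eta)^{-\gamma}\ge-C\eps\beta_t$. So the
external forces of these two states are there at least $\beta_t(h+2\delta)$ and at
most $\beta_t(h-2\delta)$, respectively. Outside $U$ we have
$m\gtrsim\eps^{-1}(\eta|x-z|/\ell)^{1/4}$. By (\ref{dom}) and a union bound, $u$
lies between the two states at every site outside $U$, except with probability
$O(e^{-c/\eps^2})$. Lemma \ref{L2} and (\ref{flat}) now show that, outside an event
of vanishing probability,
\begin{equation}\label{sandwich}
|(b_\ell u)_y-h|\le\delta\quad\Longrightarrow\quad
\zeta_z^-(h)\le u_z\le\zeta_z^+(h).
\end{equation}
The same argument applies to the ground state for $A_t$ with constant centre $h$
and the full potential. Its value at $z$ is therefore within $3\delta+o(1)$ of
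$\zeta_z^\pm(h)$ in $L^1$.

The variables $\zeta_z$ are independent at distances above $2\ell/\eta$, and $Q$
is of order $1/\eps$ times wider. By Chebyshev's inequality, the averages over
$z\in Q$ of
\[
|\zeta_z^+(h)-\zeta_z^-(h)|\qquad\mbox{and}\qquad
sY\big(\tilde\zeta_z^+(\tilde h)-\zeta_z^+(h)\big)
\]
differ from their means by $o(1)$ in probability. These means are $O(\delta)$ and
$Y^s_{t,\eps}(\tilde h-h)+O(\delta)$. This holds for all the finitely many pairs
$h,\tilde h$ at once, so we may choose the pair according to the disorder, as
(\ref{sandwich}) requires. Such a pair exists except with probability $O(\delta)$.
Since $Y$ is bounded and Lipschitz and $\delta$ is arbitrary, the left side of
(\ref{markov}) equals $\langle Y^s_{t,\eps}((b_\ell X)_y)\rangle+o(1)$.

It remains to show that $v=\tilde u[w+af_r]-\tilde u[w]-af_r$ has
$(b_\ell v)_y\to0$ in $L^1$. By (\ref{dom}), $(b_\ell-b_{r/\eps})v$ has variance
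$O(\eps\log(1/\eps))$. By (\ref{resp}) and (\ref{lin}), $b_{r/\eps}v$ has mean
modulus $O(\eps^\gamma)$. \qedd

We can now pass to the limit. With $a=0$, Lemma \ref{L4} reads
\begin{equation}\label{semi}
Y^s_{t',\eps}(w)=\av{Y^s_{t,\eps}(w+\xi_{t,t'})}+o(1).
\end{equation}
Thus $Y^s_{t',\eps}(w)-Y^s_{t,\eps}(w)=O(\sqrt{t'-t})+o(1)$. Similarly
$Y^s_{t,\eps}-sY=O(\sqrt t)+o(1)$, by (\ref{Y}) and (\ref{dom}). So every sequence
$\eps\to0$ has a subsequence along which $Y^s_{t,\eps}\to Y^s_t$, locally uniformly
in $w$, for all $t\in(0,\tau]$ and all rational $s$. The limit is continuous in $t$
and starts from $sY$. For $s<1$ we have
$s^n|\omega(1)|^j\le C_{s,j}\sum_i|p_i|^j$ when $j\ge1$. By (\ref{int}) all
$w$-derivatives of $Y^s_{t,\eps}$ are then uniformly bounded, so they converge as
well, to limits continuous in $t$.

Formula (\ref{Y}) has the form $\int p^{-1}\sin(pw)\,m^s(dp)$, where
$0\le m^s\le m^1$ and $m^1({\mathbb R})\le\Delta_0(0)$. By (\ref{int}) and
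$1-s^n\le n(1-s)$,
\[
(m^1-m^s)([-P,P])\le(1-s)P^2R(0).
\]
These properties survive vague limits, because $p^{-1}\sin(pw)$ vanishes at
infinity. Consequently $\Delta_t^s=\partial_wY^s_t$ is continuous and positive
definite, and $|\Delta_t^s|\le q_t:=\Delta_t^1(0)$. Also
$\Delta^s_t\to\Delta_t^1$ uniformly in $w$ as $s\uparrow1$. Some mass of $m^1$
could have escaped to infinity. Lemma \ref{L3} will show that it does not
contribute to the variance of $\xi$.

To compute that variance, let
\[
\Gamma_r^s(w)=\frac{\langle(f_r\cdot F[0])(f_r\cdot\tilde F[w])\rangle}{\eps\|f_r\|_2^2}.
\]
Replace $f_r\cdot\tilde F[w]$ by $(\tilde E[w+af_r]-\tilde E[w])/a$. By
(\ref{spec}) and the Cauchy-Schwarz inequality, this changes $\Gamma^s_r$ by
$O(aP+T_r(P)^{1/2})$. The new expression is given exactly by (\ref{ibp}). Since
$f_r$ is nearly constant on the cubes of Lemma \ref{L4}, for $r=r_\theta$ with
$0<\theta<t'$ we find
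\begin{equation}\label{Gamma}
\Gamma_r^s(w)=\av{\Delta_\theta^{s,a}(w+\xi_{\theta,t'})}+o(1)
+O\big(aP+T_r(P)^{1/2}\big).
\end{equation}
Here
\[
\Delta_\theta^{s,a}(v)=
\frac{\int f\,[Y_\theta^s(v+af)-Y_\theta^s(v)]\,dx}{a\int f^2\,dx}
\]
is an average of $\Delta_\theta^s$ over $[v,v+a]$.

Let $S(k)$ be the spatial spectral density of $(\tilde F[w]-F[0])/\sqrt\eps$. It is
bounded, by (\ref{dom}). Both $\langle\xi_{t,t'}^2\rangle$ and
$2\int_t^{t'}[\Gamma^1_{r_\theta}(0)-\Gamma^s_{r_\theta}(w)]\,d\theta$ are
integrals $\int_k$ of $S$, against the respective weights
\[
\frac{\eps\,\hat b_{\ell_t}(k)^2}{\hat A_{t'}(k)^2}\qquad\mbox{and}\qquad
c_d\eps\int_{r_t}^{r_{t'}}\frac{|\hat f_r(k)|^2}{\|f_r\|_2^2}\,\frac{dr}r .
\]
Each weight has total mass $t'-t+o(1)$. On the shell
$1/(\eta\ell_{t'})\le|k|\le\eps/r_t$ both equal $(1+o(1))\eps\kappa^{-2}|k|^{-d}$,
the first by (\ref{J1}) and the second because $f$ is radial. This shell already
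carries mass $t'-t-o(1)$. The two quantities therefore differ by $o(1)$.

Insert (\ref{Gamma}) and let $\eps\to0$, then $a\to0$, then $P\to\infty$. Lemma
\ref{L3} removes the term containing $T_r$. In $\Gamma^1(0)$ the two ground states
coincide, so there $\xi=0$, and $\Delta_\theta^{1,a}(0)\to q_\theta$. For $s<1$ the
function $\Delta^s_\theta$ is Lipschitz. Hence, for $s<1$,
\begin{equation}\label{var}
\langle\xi_{t,t'}^2\rangle=2\int_t^{t'}[q_\theta-\Delta_\theta^s(w)]\,d\theta
+O_s\big((t'-t)^{3/2}\big)+o(1).
\end{equation}
The same computation for $F[0]$ alone, with $t'=\tau$, gives
$\langle(b_{\ell_t}u[0])_x^2\rangle\to\int_t^\tau q_\theta\,d\theta$. By
(\ref{dom}), $u[0]-b_{\ell_t}u[0]$ has variance $O(t)+o(1)$. Letting $t\to0$,
\begin{equation}\label{rough}
\av{u_x[0]^2}\to\int_0^\tau q_\theta\,d\theta .
\end{equation}

Now expand (\ref{semi}) to second order in $\xi$, use (\ref{var}), and sum over a
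fine partition in $t$. With $D^s=q_t-\Delta_t^s\ge0$ we obtain
\begin{equation}\label{sflow}
\partial_tY^s=D^s\,\partial_w^2Y^s=-\tfrac12\partial_w(D^s)^2 .
\end{equation}
The bounded smooth functions $v=\partial_w\Delta^s$ and $e=\partial_w^2\Delta^s$
then satisfy
\[
\partial_tv=D^sv''-3vv',\qquad\partial_te=D^se''-4ve'-3e^2 .
\]
The maximum principle gives $|v|\le\|\Delta_0'\|_\infty$ and
$e\le\|\Delta_0''\|_\infty$. Integrate (\ref{sflow}) from $0$ to $w$ and let
$s\uparrow1$, so that $D^s(0)\to0$. This proves that $\Delta^1$ is an admissible
solution on $[0,\tau]$.

For the mode of convergence, let $\varphi$ be convex and $h>0$. At a fixed site,
monotonicity of $u[w]$ in real $w$ gives
\[
\varphi(u[w+h]-u[0])+\varphi(u[w]-u[h])\ge
\varphi(u[w]-u[0])+\varphi(u[w+h]-u[h]).
\]
By stationarity, $w\mapsto\av{\varphi(u[w]-u[0])}$ is convex. Taking
$\varphi(x)=Y(x)+Cx^2$ and $\varphi(x)=Cx^2$ shows that $Y^1_{\tau,\eps}$ is a
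difference of convex functions which are locally bounded, uniformly in $\eps$. So
$\Delta^{(\eps)}$ has uniformly bounded local variation, and converges to
$\Delta^1_\tau$ in $L^1_{\rm loc}$. Together with (\ref{rough}) and the uniqueness
proved next, this establishes Theorem \ref{T2}.

\medskip

We turn to Theorem \ref{T1}. Existence on every bounded interval has just been
shown. Take any admissible solution and write $q=\Delta_t(0)$ and
$D=q-\Delta_t\ge0$. Let $C$ be the constant in the definition of admissibility.
Dividing (\ref{weak}) by $w^2$ and letting $w\downarrow0$ gives
$\dot q=-\sigma^2$. For $w>0$, the bound $D''\ge-C$ gives
$D\ge\sigma w-Cw^2/2$ and $D'^2\ge\sigma^2-2C\sigma w$. Therefore
\begin{equation}\label{D}
\partial_tD=DD''+D'^2-\sigma^2\ \ge\ DD''-2C\sigma w\ \ge\ -CD-2C\sigma w .
\end{equation}
By continuity the last bound, integrated in $t$, holds at every $w>0$. Divide it by
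$w$ and let $w\downarrow0$. It follows that $e^{3Ct}\sigma_t$ is nondecreasing, so
a cusp never disappears.

Suppose that $D_{t_0}(w)\le w^2/(6(T-t_0))$ for all $w$. The function
$\Psi=qw^2/2-G$ satisfies $\Psi''=D\ge0$ and $\partial_t\Psi\le\frac12\Psi''^2$.
The function $w^4/(72(T-t))$ solves the corresponding equation, so it dominates
$\Psi$ by the maximum principle. Hence
\begin{equation}\label{wait}
\sigma_t=0\qquad\mbox{for }t_0\le t<T .
\end{equation}
Since $D_0\le R''''(0)w^2/2$, there is no cusp before $\tau_c$.

Conversely, as long as $\sigma=0$, the function $D$ is a bounded solution of the
porous medium equation $\partial_tD=\frac12(D^2)''$ which vanishes at $w=0$. We use
the waiting-time theorem of Aronson, Caffarelli and Kamin \cite{ACK}: if the initial
value of a solution vanishes for $w\le0$, and for $w>0$ is at most $\lambda w^2$ and
equals $\lambda w^2+o(w^2)$, then the solution is positive at $w=0$ exactly for
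$t>1/(6\lambda)$. Compare $D$ with the solution started from $D_01_{w>0}$, for which
$\lambda=R''''(0)/2$. We conclude that $\sigma$ cannot vanish throughout $[0,t]$ for
any $t>\tau_c$. By the monotonicity above, $\sigma_t>0$ for all $t>\tau_c$.

For uniqueness, let a second admissible solution, marked by a hat, agree with the
first up to time $t_0$. Put $\Theta=G-\hat G$ and
$Q(t)=\int_{t_0}^t(q-\hat q)$. By convexity,
\begin{equation}\label{Theta}
\partial_t\Theta=\tfrac12(\hat D^2-D^2)\ge D(\hat D-D)=D\Theta''-\dot QD .
\end{equation}
If $Q=0$ on an interval $[t_0,t_0+h]$, then the maximum principle gives
$\Theta\ge0$ there, and by symmetry $\Theta=0$. It suffices to find such an
interval. By positive definiteness, $D_{t_0}(w)/w^2$ is either bounded or tends to
infinity as $w\to0$. In the first case (\ref{wait}) applies to both solutions and
we are done.

In the second case choose $\lambda$ with $5Cw^2-\lambda w^3\le D_{t_0}(w)$ for
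$w\ge0$. Put
\begin{gather*}
B(t,w)=Cw\int_{t_0}^t\sigma_\theta\,d\theta+a(t)w^2-\lambda w^3,\\
a(t)=5C-(\tfrac52C^2+6\lambda C)(t-t_0).
\end{gather*}
Choose $h$ so that $a\ge5C/2$ on $[t_0,t_0+h]$. The bounds
$\sigma w-Cw^2/2\le D\le Cw$ then give
\begin{equation}\label{B}
\partial_tB-DB''\le-4C\sigma w .
\end{equation}
Suppose that the maximum $M$ of $|Q|$ on this interval is positive, and is attained
at $t_1$. The choices of $\lambda$ and $h$ are the same for both solutions, so we may
assume $Q(t_1)=-M$. We claim that
\[
Z=\Theta+(Q+M)D-MB\ \ge\ 0\qquad\mbox{on }[t_0,t_1]\times[0,\infty).
\]
This is true at $t=t_0$, at $w=0$, and for large $w$. If it fails, then for small
$\delta>0$ the function $Z+\delta(1+t-t_0)$ has a first zero $(t_*,w_*)$, with
$w_*>0$.

If $D(t_*,w_*)>0$, then $\partial_t\Delta=(D\Delta')'$ is uniformly parabolic
nearby, and $D''$ is continuous there by interior regularity. Then (\ref{D}),
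(\ref{Theta}) and (\ref{B}) give $\partial_tZ\ge DZ''$, and $Z''(t_*,w_*)\ge0$. If
$D(t_*,w_*)=0$, the last bound in (\ref{D}) gives $\partial_tZ\ge-C'D$ instead. In
both cases $\partial_tZ(t,w_*)\ge-o(1)$ for almost every $t\uparrow t_*$. This is
impossible at a first zero, and the claim follows.

At time $t_1$ the claim says $\Theta\ge MB$. Since $\Theta=O(w^2)$, this forces
$\int_{t_0}^{t_1}\sigma=0$. Then $q$ is constant on $[t_0,t_1]$ while $\hat q$ is
nonincreasing, so $Q(t_1)\ge0$. This contradiction proves Theorem \ref{T1}.

\medskip

Finally we extract the large-scale behaviour stated in Theorem \ref{T3}. The
potential correlator $R_t=R(0)-\frac12\int_0^tq^2-G_t$ is a classical solution of
$\partial_tR_t=qR_t''+\frac12R_t''^2$. Since $|R_t''|\le q$,
\[
qR_t''\le\partial_tR_t\le q\big(R_t''+\tfrac12|R_t''|\big).
\]
Put $\ell^2=\ell_0^2+W(t)$, where $\ell_0$ now denotes a large constant, and put
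$x=w/\ell$. In the time variable $\ell^2$ the upper bound is Barenblatt's
filtration equation \cite{KPV}. The function $\Phi(x)=e^{-x^2/6}(2+x^2)^{-1/6}$
satisfies
\[
-\tfrac14\Phi-\tfrac12x\Phi'-a\Phi''=\frac{\Phi}{36(2+x^2)^2}\times
\begin{cases}15x^4+4x^6,&a=1/2,\\ 3x^4+72,&a=3/2.\end{cases}
\]
So $\ell^{-1/2}\Phi(w/\ell)$ is a supersolution, and the maximum principle gives
\begin{equation}\label{tail}
0\le R_t(w)\lesssim\ell^{-1/2}\Phi(w/\ell).
\end{equation}
Because $q$ is nonincreasing, $\frac14tq_t^2\le R_{t/2}(0)\lesssim\ell^{-1/2}$. As
$q=d\ell^2/dt$, integration gives $\ell^2\lesssim t^{4/9}$ for $t\ge1$.

For the lower bound take a small $\theta>0$ and $\vartheta(x)=(1+x^2)^{-\theta}$.
Then $\vartheta''-x\vartheta'/2\ge\theta\vartheta\,(x^2-2)/(1+x^2)$. Let $\psi$ be
even and compactly supported, with $-\psi''=\delta_0+3$ on $|x|\le3$ and
$\psi''\le1/8$ elsewhere. For small $\theta$,
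\[
\vartheta''-\tfrac12x\vartheta'-\theta\psi''\ge\tfrac14\theta\vartheta+\theta\delta_0 .
\]
Let $N=\int R_t(w)\vartheta(w/\ell)\,dw$ and $c_1=\int\psi^2/\vartheta\,dx$. Use
$\frac12\vartheta\Delta^2\ge q\theta\psi\Delta-q^2\theta^2\psi^2/(2\vartheta)$ and
integrate by parts. This gives
\[
\dot N\ge\frac{q\theta}{4\ell^2}N+\frac{q\theta}{\ell}R_t(0)
-\frac12\theta^2c_1\ell q^2 .
\]
Since $\partial_tR_t(0)=-q^2/2$, the quantity $N_*=N-\theta^2c_1\ell R_t(0)$
satisfies $\dot N_*\ge q\theta N_*/(4\ell^2)$ for small $\theta$, and it is then
positive at $t=0$. Hence $N\gtrsim\ell^{\theta/2}$.

Let $w_*=C\ell\sqrt{\log\ell}$ with $C$ large. By (\ref{tail}), most of $N$ comes
from $|w|\le w_*$. As $R_t\le R_t(0)$, we get $R_t(0)\gtrsim\ell^{\theta/2}/w_*$,
and then $R_t(w_*)\le R_t(0)/2$ by (\ref{tail}) again. On the other hand
$R_t(0)-R_t(w_*)\le qw_*^2/2$. Therefore $q\gtrsim\ell^{-3+\theta/4}$, and
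integration gives $\ell^2\gtrsim t^{2/(5-\theta/4)}$. Theorem \ref{T3} follows.

\medskip

In the language of \cite{Fisher}, the displacement in a short-range environment
should grow as $\tau^{\zeta}$, and a numerical solution of the fixed-point equation
gives $\zeta=0.2083$. Theorem \ref{T3} confines the growth exponent to
$1/5<\zeta\le2/9$. The lower end is the Flory estimate, which is thus excluded, and
the upper end is the value proposed by Halpin-Healy \cite{HH}. We have not proved
convergence to Fisher's fixed point. Also, we take $\eps\to0$ before
$\tau\to\infty$, whereas the bounds of \cite{DEHP} hold at fixed disorder. Within
our limit, the Larkin scale $\ell_{\tau_c}$ is a sharp threshold. Below it the
ground state is as rough as the average stationary point counted in \cite{F}. Above
it the ground state is smoother, by an amount which the cusp determines exactly.

\begin{thebibliography}{99}
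\bibitem{F} Y.V. Fyodorov, {\it Counting stationary points of random landscapes as a
random matrix problem}, Acta Phys. Pol. B {\bf 36}, 2699 (2005).
\bibitem{FLRT} Y.V. Fyodorov, P. Le Doussal, A. Rosso, C. Texier, Ann. Phys. {\bf 397}, 1 (2018).
\bibitem{FL} Y.V. Fyodorov, P. Le Doussal, arXiv:1908.09217.
\bibitem{BBM} G. Ben Arous, P. Bourgade, B. McKenna, arXiv:2105.05051.
\bibitem{Larkin} A.I. Larkin, Sov. Phys. JETP {\bf 31}, 784 (1970).
\bibitem{Fisher} D.S. Fisher, Phys. Rev. Lett. {\bf 56}, 1964 (1986).
\bibitem{BBMez} L. Balents, J.-P. Bouchaud, M. M\'ezard, J. Phys. I (France) {\bf 6}, 1007 (1996).
\bibitem{MLW} A.A. Middleton, P. Le Doussal, K.J. Wiese, Phys. Rev. Lett. {\bf 98}, 155701 (2007).
\bibitem{Wiese} K.J. Wiese, Rep. Prog. Phys. {\bf 85}, 086502 (2022).
\bibitem{DEHP} B. Dembin, D. Elboim, D. Hadas, R. Peled, arXiv:2401.06768.
\bibitem{DEP} B. Dembin, D. Elboim, R. Peled, arXiv:2504.10379.
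\bibitem{LD} P. Le Doussal, arXiv:cond-mat/0605490.
\bibitem{DG} A. Dunlap, Y. Gu, arXiv:2010.03541.
\bibitem{chaos} P. Le Doussal, arXiv:cond-mat/0505679.
\bibitem{Mid} A.A. Middleton, Phys. Rev. Lett. {\bf 68}, 670 (1992).
\bibitem{Nualart} D. Nualart, {\it The Malliavin Calculus and Related Topics}, 2nd ed., Springer, 2006.
\bibitem{GPS} C. Garban, G. Pete, O. Schramm, Acta Math. {\bf 205}, 19 (2010).
\bibitem{ACK} D.G. Aronson, L.A. Caffarelli, S. Kamin, SIAM J. Math. Anal. {\bf 14}, 639 (1983).
\bibitem{KPV} S. Kamin, L.A. Peletier, J.L. V\'azquez, Indiana Univ. Math. J. {\bf 40}, 1333 (1991).
\bibitem{HH} T. Halpin-Healy, Phys. Rev. Lett. {\bf 62}, 442 (1989).
\end{thebibliography}

\end{document}
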